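# Individual Survival Gains under Staggered Adoption

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-arm trial reveals two survival curves, but not how many patients gain from treatment or how much they gain. We show that staggered treatment dates reveal much more. Linking the potential outcomes only by the requirement that treatment cannot act before it is given, we find the sharp lower bound on the proportion of patients who would gain more than a given time from suitably timed treatment. The result allows any set of dates and time-varying covariates, and it reduces to Makarov's inequality when there is one date. In the time-varying Cox model, it says that the fraction of untreated deaths that treatment could postpone is at least one minus the hazard ratio, and that no larger fraction can be guaranteed. If invariance to history holds patient by patient, the distribution of individual gains is point identified, whatever the dependence between treated and untreated lifetimes. Its survival function is the slope of an event-study curve. We estimate it at rate $n^{-1/3}+\alpha\rho$, where $\alpha$ and $\rho$ are nuisance errors, and prove a matching minimax lower bound.

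## Introduction

A candidate for a heart transplant wants to know whether the operation will lengthen his or her own life, and by how much. Analyses of waiting lists, such as that of the Stanford program (Crowley and Hu 1977), compare the death rates of groups instead. *Time-Varying Causal Survival Learning* (Anonymous n.d.), which we call TV-CSL, gives this comparison a causal basis. It carries the assumptions of staggered adoption (Athey and Imbens 2022) over to hazards and estimates a covariate-dependent hazard ratio, with the aim of learning whom to treat and when.

The patient's question appears to be out of reach. The same two survival curves can arise because everyone gains a little or because a few gain a lot. Telling these apart requires the joint law of the potential outcomes, which even a randomized two-arm trial does not identify.

Waiting times, however, carry information about that joint law. A patient who is transplanted on day 60 and dies on day 400 reveals something about two potential outcomes: the treated lifetime is 400 days, and the untreated lifetime exceeds 60 days. Different waiting times probe different parts of the joint law.

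We make three contributions.

1. **Sharp bounds.** We determine exactly how many patients the data prove could gain more than a given time (Theorems 1 and 2). This gives the hazard ratio of TV-CSL a meaning for individual patients (Corollary 1).
2. **Point identification.** When invariance to history holds for each patient, the distribution of individual gains is identified, even if a period of high risk follows treatment (Theorem 3).
3. **Optimal estimation.** We estimate this distribution at the minimax rate, without smoothness assumptions (Theorem 4).

### Literature Review

With one treatment date, the sharp bounds on the distribution of individual effects are those of Makarov (1981) and Rüschendorf (1982); see Fan and Park (2010). Robins and Greenland (1989) showed that a hazard ratio does not determine the fraction of people affected. Hernán (2010), Martinussen, Vansteelandt, and Andersen (2020), and Liu (2026) describe further obstacles to reading hazards at the individual level. Point identification has relied on restrictions such as rank preservation (Heckman, Smith, and Clements 1997) or a conditional law shared across trials (Wu and Mao 2025).

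Two papers on sequential treatment are closest to ours. Vikström, Ridder, and Weidner (2018) bound average effects on transition probabilities and note that the instantaneous effect of a newly started treatment is identified. That observation underlies the inequality in Corollary 1. Shahn (2026) studies an oracle that knows each patient's response to every treatment sequence, and obtains sharp bounds for binary outcomes by backward recursion. We study the distribution of such an oracle's gain. Here the threshold to be exceeded is itself a potential outcome that is still unfolding, so our recursion carries a function in place of a number.

Event-study curves are standard summaries of average effects (Sun and Abraham 2021). To our knowledge, their link to the distribution of individual effects is new. Under our invariance assumption the data resemble current status data with a continuous mark (Maathuis and Wellner 2008).

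The next two sections give the setting and review the two-arm bound. We then present the sharp bounds, the identification result, and the estimator. Proofs follow the references.

## Problem Set Up

### Notation and data

Follow-up ends at time 1, and all lifetimes are truncated there. Let $\mathcal A\subset[0,1)$ be the set of possible adoption dates. A patient's lifetime is $T(a)\in[0,1]$ under adoption at $a$, and $Y=T(\infty)\in(0,1]$ without treatment.

Let $Z$ be the complete untreated record, consisting of baseline covariates $X$, any later measurements, and $Y$. Let $\mathcal F_a\subset\sigma(Z)$ be the part known at time $a$. These $\sigma$-fields increase with $a$, and $\mathcal F_a$ contains $X$ and the events $\{Y\le s\}$ for $s\le a$. We say there are *only baseline covariates* if $Z=(X,Y)$ and $\mathcal F_a$ contains nothing more.

**Assumption 1 (Consistency):** Patients do not interfere with each other, and a patient with adoption date $A$ has lifetime $T=T(A)$.

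**Assumption 2 (No Anticipation):** Before adoption, a patient follows the untreated record. In particular,

$$T(a)=Y \text{ if } Y\le a,\qquad T(a)\ge a \text{ if } Y>a.$$

This holds by design when the date is not known in advance.

**Assumption 3 (Unconfounded Timing):** The decision to treat at time $a$ depends only on $\mathcal F_a$ and independent noise. Overlap and censoring are such that the data determine the law of $Z$ and, for each $a\in\mathcal A$,

$$S_a(t)=P(T(a)>t\mid\mathcal F_a).$$

These are the quantities identified by a sequentially randomized study (Robins 1986).

### Individual gains

The gain from immediate treatment and the gain from the best-timed treatment are

$$D=T(0)-Y,\qquad G=M-Y,\qquad M=\operatorname*{ess\,sup}_{a\in\mathcal A\cup\{\infty\}}T(a).$$

Here $M$ is the smallest random variable that is almost surely at least each $T(a)$. For finite $\mathcal A$ it is the maximum. The event $G>0$ means that treatment at some date would postpone the patient's death.

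Suppose $0\in\mathcal A$ and delay never helps, in the sense that $T(a)\le\max\{T(0),Y\}$. Then $G=D_+$, so our lower bounds also apply to the usual individual effect.

A *compatible model* is any joint law of $Z$ and $\{T(a)\}$ with the given law of $Z$ and the given functions $S_a$. It inherits Assumption 2. Combined with the study's assignment and censoring rules, it reproduces the law of the data. For $c\ge0$, define

$$p(c)=\inf\{P(G>c):\text{compatible models}\}.$$

This is the proportion of patients whom the study proves could gain more than $c$.

## Review of the Two-Arm Bound

Take $\mathcal A=\{0\}$ and no covariates. If more patients survive past $b+c$ with treatment than survive past $b$ without it, the excess must have gained more than $c$. Makarov's theorem says that the best such comparison is sharp:

$$p(c)=\sup_b\,\{P(T(0)>b+c)-P(Y>b)\}_+.\tag{1}$$

With several dates, each date gives a comparison of this kind. The difficulty is that different comparisons may count the same patients.

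## Sharp Bounds for the Individual Gain

### General covariate histories

For $b\in[0,1]$, write

$$F_a(b)=P(Y\le b\mid\mathcal F_a),\qquad d_a(b)=S_a(b+c)-\{1-F_a(b)\}.$$

For dates $a_1<\dots<a_K$, abbreviate the subscript $a_k$ to $k$. Start from $r_{K+1}=0$ and compute backward:

$$\begin{aligned}
\bar r_k(b)&=\mathbb E[r_{k+1}(b)\mid\mathcal F_k],\\
V_k&=\sup_{b\in[0,1]}\{d_k(b)_++\bar r_k(b)\},\\
r_k(b)&=\max\{\bar r_k(b),\,V_k-F_k(b)\}.
\end{aligned}\tag{2}$$

For the opposite bound, let $s_k(b)=P(T(a_k)\ge b+c\mid\mathcal F_k)$. Start from $u_{K+1}(b)=1\{Y\ge b\}$ and compute

$$\bar u_k(b)=\mathbb E[u_{k+1}(b)\mid\mathcal F_k],\qquad u_k(b)=\sup_{b'\in[b,1]}\{\bar u_k(b')-s_k(b')\}_+.\tag{3}$$

**Theorem 1 (Sharp Bounds under Staggered Adoption).** *Suppose Assumptions 1–3 hold.*

1. *If $\mathcal A$ is finite, then $p(c)=\mathbb E V_1$.*
2. *For arbitrary $\mathcal A$, $p(c)$ is the supremum of these values over finite subsets of $\mathcal A$. Some compatible model attains it.*
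3. *If $\mathcal A$ is finite and $c>0$, the largest compatible value of $P(G\ge c)$ is $1-\mathbb E u_1(0)$.*

Proof: See Appendix.

Recursion (2) builds the least favorable population. Going backward through the dates, it marks just enough additional patients as gainers to explain each date's survival curve. It marks those with the shortest untreated lives, because they count in the most comparisons at earlier dates. The proof does not use the fact that outcomes are lifetimes, so the theorem covers any bounded outcome in a staggered design.

### A closed form

Write $S(t\mid a,x)=P(T(a)>t\mid X=x)$ and $S(t\mid\infty,x)=P(Y>t\mid X=x)$.

**Theorem 2 (Window Formula).** *Suppose Assumptions 1–3 hold with only baseline covariates. Let $\mathcal A$ be finite, or let $\mathcal A=[0,1)$ with $S(t\mid a,x)$ right-continuous in $a<t$. Then $p(c)=\mathbb E\,w(c\mid X)$, where*

$$w(c\mid x)=\sup\sum_{j=1}^m\big\{S(b_j+c\mid a_j,x)-S(b_j\mid\infty,x)\big\}.\tag{4}$$

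*The supremum is over $m\ge0$ and $a_1<b_1\le a_2<b_2\le\dots\le a_m<b_m\le1$ with every $a_j\in\mathcal A$.*

Proof: See Appendix.

Term $j$ counts only patients whose untreated death falls in the window $(a_j,b_j]$. Makarov bounds from disjoint windows can therefore be added, and the theorem says that no other argument does better.

### What the hazard ratio says about individuals

TV-CSL assumes that the hazard is $h_0(t\mid x)$ before adoption and $h_1(t\mid x)$ after it. We take both to be locally integrable on $[0,1)$, so that

$$S(t\mid a,x)=\exp\Big\{-\int_0^{t\wedge a}h_0(s\mid x)\,ds-\int_{t\wedge a}^t h_1(s\mid x)\,ds\Big\},\qquad t<1.\tag{5}$$

This restricts only identified distributions, so it can be checked against data.

**Corollary 1.** *Suppose Assumptions 1–3 and (5) hold, with only baseline covariates and $\mathcal A=[0,1)$. In every compatible model, almost surely on $\{Y<1\}$,*

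$$P(G>0\mid Y,X)\ \ge\ \Big(1-\frac{h_1(Y\mid X)}{h_0(Y\mid X)}\Big)_+.\tag{6}$$

*One compatible model attains equality almost surely on this event. In the Cox model of TV-CSL, with log hazard ratio $\beta^\top x$, the right side is $(1-e^{\beta^\top X})_+$.*

Proof: See Appendix.

A two-arm trial has no analogue of (6). It cannot rule out that all patients in a short window of untreated death times are among those who die earlier under treatment.

The overall proportions also differ. Take a constant hazard ratio $\theta<1$, and suppose every untreated patient dies during follow-up. Then (1) equals $\max_s(s^\theta-s)=(1-\theta)\theta^{\theta/(1-\theta)}$ at $c=0$. A two-arm trial can prove no more about $G$, since treatment at the untested dates might have no effect. Staggering raises the bound to $1-\theta$, and the ratio tends to $e$ as $\theta\to1$.

| Hazard ratio | Two-arm trial | Staggered adoption |
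|---|---|---|
| 0.5 | 25.0% | 50% |
| 0.8 | 8.2% | 20% |
| 0.9 | 3.9% | 10% |

Table 1: Sharp lower bounds on the proportion of patients whom treatment can help.

A few dates recover much of the difference. For $\theta=1/2$, put $z(t)=P(Y>t)^{1/2}$. The terms in (4) become $z(b_j)\{z(a_j)-z(b_j)\}$, which are areas of rectangles under the diagonal of the unit square. Hence $K$ optimally placed dates give $K/(2K+2)$.

## Identification through the Event-Study Curve

Now let $\mathcal A=[0,1)$, with $P(T(a)>t)$ measurable in $(a,t)$. For $c\in[0,1]$, define

$$\Gamma(c)=\int_0^1\big\{P\big(T((t-c)_+)>t\big)-P(Y>t)\big\}\,dt.\tag{7}$$

This is an event-study curve. It sums, over adoption cohorts, the effect on survival at time $c$ after adoption, and adds the first cohort's cumulative effect up to $c$. It involves only identified probabilities.

Athey and Imbens (2022) state invariance to history for each unit. The survival version must be limited to patients who live to be treated. We also exempt a critical period of length $\ell\in[0,1)$, to allow the early post-transplant risk that TV-CSL lists as a limitation.

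**Assumption 4 (Individual Invariance to History):** If $Y>a$, then

$$1\{T(a)>t\}=1\{T(0)>t\}\quad\text{for all } t\ge a+\ell.$$

For a patient who survives the wait, the length of the wait does not affect vital status after the critical period. Every joint law of $(Y,T(0))$ is allowed, as one sees by setting $T(a)=\max\{a,T(0)\}$ for $a<Y$. In particular, ranks need not be preserved, and treatment may do harm. Model (5) is not assumed.

**Theorem 3 (Event Studies and Individual Gains).** *Suppose Assumptions 1–3 hold.*

1. *For every $c\in[0,1]$, $\Gamma(c)\le\mathbb E\min(G,c)$.*
2. *Under Assumption 4, $P(Y>a,\,T(0)>t\mid X)=S(t\mid a,X)$ for $t\ge a+\ell$. For $\ell\le c\le1$ we have $\Gamma(c)=\mathbb E\min(D,c)$. Hence the right derivative of $\Gamma$ satisfies*
$$\Gamma'(c+)=P(D>c),\qquad \ell\le c<1.\tag{8}$$
3. *Suppose there are only baseline covariates and $T(a)>a$ whenever $Y>a$. Some compatible model satisfies Assumption 4 with $\ell=0$ if and only if, for all $a<a'$ and all measurable $\mathcal B\subset\{(x,t):t>a'\}$,*
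$$P\{(X,T(a'))\in\mathcal B\}\le P\{(X,T(a))\in\mathcal B\}.\tag{9}$$
*In that case one compatible model attains equality in part 1 for all $c$ at once.*

Proof: See Appendix.

With $\ell=0$, part 2 identifies the proportion who benefit and the joint distribution of their gains and untreated lifetimes. If nobody is harmed, it identifies the whole joint law of $(Y,T(0))$.

Without Assumption 4, the same curve remains a valid lower bound by part 1. It is sharp under the observable condition (9), which holds in model (5) whenever $h_1\le h_0$.

## Double Machine Learning Estimator

We now estimate $\Psi(c)=P(D>c)$ on $[\ell,1)$. As in TV-CSL, we observe independent copies of $(X,A,U,\Delta)$, where $U=T\wedge C$ and $\Delta=1\{T\le C\}$. A patient followed to time 1 counts as uncensored. The date $A$ is independent of the potential outcomes given $X$. The censoring time $C$ is independent of $T$ given $(A,X)$.

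Let $\nu$ be Lebesgue measure on $(0,1)$ plus a unit mass at 0. There are three nuisance functions:

- $\pi(a\mid x)$ is the density of $A$ with respect to $\nu$, with the remaining probability at $A=\infty$.
- $\kappa(s\mid a,x)$ is the censoring hazard, and $H(s\mid a,x)=\exp(-\int_0^s\kappa)$.
- $Q(\cdot\mid a,x)$ is the law of $T(a)$ given $X=x$.

Set $J=\lceil n^{1/3}\rceil$, $\delta=(1-\ell)/J$, and $c_j=\ell+j\delta$. For $j=1,\dots,J$, define

$$f_j(a,t)=\begin{cases}t\wedge c_j-t\wedge c_{j-1},&a=0,\\ -1\{c_{j-1}<t-a\le c_j\},&0<a<1.\end{cases}$$

Splitting the integral in (7) at $t=c$ shows that

$$\gamma_j:=\Gamma(c_j)-\Gamma(c_{j-1})=\int\mathbb E f_j(a,T(a))\,\nu(da).\tag{10}$$

We estimate these increments using sample splitting (Chernozhukov et al. 2018) and the censoring transformation of Rubin and van der Laan (2007).

**Algorithm 1: Distribution of Individual Survival Gains**

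**First Stage (Fold One):** Fit $\hat\pi$, $\hat\kappa$, and a conditional law $\hat Q$ by any method, and put $\hat H(s)=\exp(-\int_0^s\hat\kappa)$. Let $\hat\mu_j(a,x)$ be the mean of $f_j(a,T)$ under $\hat Q$. Let $\hat m_j(s\mid a,x)$ be its mean under $\hat Q$ given $T>s$, or zero if that event has no mass.

**Second Stage (Fold Two, of size $n$):** Suppressing the arguments $(A,X)$, compute for each patient

$$f_j^*=\frac{\Delta f_j(A,U)+(1-\Delta)\hat m_j(U)}{\hat H(U)}-\int_0^U\frac{\hat m_j(s)\hat\kappa(s)}{\hat H(s)}\,ds,$$

$$\phi_j=\int\hat\mu_j(a,X)\,\nu(da)+\frac{1\{A<1\}}{\hat\pi(A\mid X)}\{f_j^*-\hat\mu_j(A,X)\}.$$

The last term is zero when $A=\infty$. Let $\hat\gamma_j$ be the sample mean of $\phi_j$.

**Output:** Clip the numbers $\hat\gamma_j/\delta$ to $[0,1]$ and sort them in decreasing order. Let $\hat\Psi$ equal the $j$th sorted value on $[c_{j-1},c_j)$.

### Theoretical justification

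We condition on the first fold. Write $\|g\|^2=\mathbb E\int g(a,X)^2\nu(da)$, and let $|Q-\hat Q|_1$ be the total variation norm of $Q-\hat Q$ at $(a,x)$.

**Theorem 4 (Minimax Rate).** *Fix $0<\epsilon\le1/8$. In the sampling model above, suppose Assumptions 1, 2, and 4 hold, together with the following conditions:*

1. *$\pi$ and $\hat\pi$ lie in $[\epsilon,1/\epsilon]$, and $H(1)$ and $\hat H(1)$ are at least $\epsilon$.*
2. *$\big\|\,|\pi-\hat\pi|+\int_0^1|\kappa-\hat\kappa|\,ds\,\big\|\le\alpha$ and $\big\|\,|Q-\hat Q|_1\big\|\le\rho$.*

*Then, with $C_\epsilon$ depending only on $\epsilon$,*

$$\mathbb E\int_\ell^1|\hat\Psi(c)-\Psi(c)|\,dc\le C_\epsilon\,(n^{-1/3}+\alpha\rho).\tag{11}$$

*Conversely, let $\ell=0$, $0\le\alpha\le1$, and $n^{-1/3}\le\rho\le1$. There are first-stage fits for which every estimator has worst-case risk at least $(n^{-1/3}+\alpha\rho)/300$ over the laws satisfying these conditions.*

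Proof: See Appendix.

For $\ell=0$, the loss in (11) is the Wasserstein distance to the law of $D_+$. In a trial with known assignment and censoring laws, $\alpha=0$, so the rate is $n^{-1/3}$ however poor the outcome model is.

## Conclusion

Random treatment timing is usually handled as a source of bias. With a survival outcome it is also a source of information about individual effects, because surviving the wait reveals part of the untreated lifetime. No anticipation turns this information into sharp bounds. Individual invariance to history turns it into point identification, with an estimator that attains the minimax rate.

### Limitations and Future Work

The gain $G$ uses the best date in hindsight, which a clinician may be unable to find. Assumption 4 can be refuted by data but cannot be verified, and it fails if waiting causes lasting damage. Theorem 3 does not describe how losses are distributed among harmed patients. Theorem 4 concerns the identified distribution, and we have not found the optimal rate for estimating the general bound in Theorem 1. Finally, Assumption 1 ignores competition among patients for organs.

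## References

Anonymous. n.d. Time-Varying Causal Survival Learning. Manuscript.

Athey, S.; and Imbens, G. W. 2022. Design-based analysis in difference-in-differences settings with staggered adoption. *Journal of Econometrics*, 226(1): 62–79.

Balakrishnan, S.; Kennedy, E. H.; and Wasserman, L. 2023. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chernozhukov, V.; Chetverikov, D.; Demirer, M.; Duflo, E.; Hansen, C.; Newey, W.; and Robins, J. 2018. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1): C1–C68.

Chernozhukov, V.; Fernández-Val, I.; and Galichon, A. 2009. Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96(3): 559–575.

Crowley, J.; and Hu, M. 1977. Covariance analysis of heart transplant survival data. *Journal of the American Statistical Association*, 72(357): 27–36.

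Fan, Y.; and Park, S. S. 2010. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26(3): 931–951.

Heckman, J. J.; Smith, J.; and Clements, N. 1997. Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 64(4): 487–535.

Hernán, M. A. 2010. The hazards of hazard ratios. *Epidemiology*, 21(1): 13–15.

Jin, J.; and Syrgkanis, V. 2025. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Liu, X. 2026. What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

Maathuis, M. H.; and Wellner, J. A. 2008. Inconsistency of the MLE for the joint distribution of interval-censored survival times and continuous marks. *Scandinavian Journal of Statistics*, 35(1): 83–103.

Makarov, G. D. 1981. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 26(4): 803–806.

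Martinussen, T.; Vansteelandt, S.; and Andersen, P. K. 2020. Subtleties in the interpretation of hazard contrasts. *Lifetime Data Analysis*, 26: 833–855.

Robins, J. M. 1986. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7: 1393–1512.

Robins, J. M.; and Greenland, S. 1989. Estimability and estimation of excess and etiologic fractions. *Statistics in Medicine*, 8(7): 845–859.

Rubin, D.; and van der Laan, M. J. 2007. A doubly robust censoring unbiased transformation. *International Journal of Biostatistics*, 3(1).

Rüschendorf, L. 1982. Random variables with maximum sums. *Advances in Applied Probability*, 14(3): 623–632.

Shahn, Z. 2026. As good as it gets: Bounds for oracle time-varying treatment strategies. arXiv:2608.03133.

Sun, L.; and Abraham, S. 2021. Estimating dynamic treatment effects in event studies with heterogeneous treatment effects. *Journal of Econometrics*, 225(2): 175–199.

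Vikström, J.; Ridder, G.; and Weidner, M. 2018. Bounds on treatment effects on transitions. *Journal of Econometrics*, 205(2): 448–469.

Wu, P.; and Mao, X. 2025. The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470.

## Appendix: Key Lemmas

We use regular versions of all conditional distribution and tail functions. By one-sided continuity, inequalities extend from rational arguments to all arguments, and the suprema in (2) and (3) are measurable. Probability spaces may be enlarged by independent uniform variables.

The first lemma is the standard quantile coupling.

**Lemma 1.** *Let $N$ be a real random variable and $S$ an $\mathcal F$-measurable survival function. If $P(N>t\mid\mathcal F)\ge S(t)$ for all $t$, there is a variable $T\le N$ with conditional survival function $S$. The same holds with both inequalities reversed.*

*Proof.* Let $F_N$ be the conditional distribution function of $N$, and let $\zeta$ be an independent uniform variable. The variable $\omega=F_N(N-)+\zeta\{F_N(N)-F_N(N-)\}$ is uniform given $\mathcal F$, and $F_N^{-1}(\omega)=N$ almost surely. Take $T=(1-S)^{-1}(\omega)$. Ordered distribution functions have ordered quantiles. ∎

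Call a measurable function $\xi=\xi(Z)\in[0,1]$ *feasible* if

$$\mathbb E[\xi\,1\{Y\le b\}\mid\mathcal F_a]\ge d_a(b)\quad\text{a.s., for all }a\in\mathcal A,\ b\in[0,1].\tag{12}$$

**Lemma 2.** *In any compatible model, $\xi=P(G>c\mid Z)$ is feasible. Conversely, for any feasible $\xi$, some compatible model has $P(G>c)\le\mathbb E\xi$.*

*Proof.* Up to a null set,

$$\{T(a)>b+c\}\subset\{Y>b\}\cup\{Y\le b,\ G>c\}.$$

Conditioning on $\mathcal F_a$ gives (12).

For the converse, draw $B\sim\mathrm{Bernoulli}(\xi)$ given $Z$, and set $N=Y+c+B$. For $c\le t<1$ and $b=t-c$, (12) gives

$$P(N>t\mid\mathcal F_a)=1-F_a(b)+\mathbb E[\xi1\{Y\le b\}\mid\mathcal F_a]\ge S_a(t).$$

The inequality also holds for $t<c$, where $N>t$, and for $t\ge1$, where $S_a(t)=0$. Apply Lemma 1 for every $a$, with the same $\zeta$. This gives a compatible model in which $T(a)\le N$ for each $a$. Since $Y\le N$, we have $M\le N$. Hence $G\le c$ when $B=0$. ∎

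## Proof of Theorem 1

By Lemma 2, parts 1 and 2 amount to minimizing $\mathbb E\xi$ over feasible $\xi$. Put $\mathcal F_{K+1}=\sigma(Z)$. Since $Y>0$, we have $F_k(0)=0$ and $r_k(0)=V_k$.

**Part 1, lower bound.** For feasible $\xi$, let $q_k(b)=\mathbb E[\xi1\{Y>b\}\mid\mathcal F_k]$. We show that $q_k\ge r_k$ by backward induction. The case $k=K+1$ is trivial.

If $q_{k+1}\ge r_{k+1}$, the tower property gives $q_k\ge\bar r_k$. By (12), for every $b$,

$$q_k(0)=\mathbb E[\xi1\{Y\le b\}\mid\mathcal F_k]+q_k(b)\ge d_k(b)_++\bar r_k(b).$$

Thus $q_k(0)\ge V_k$. Since $\xi\le1$, we also have $q_k(b)\ge q_k(0)-F_k(b)\ge V_k-F_k(b)$. Hence $q_k\ge r_k$. In particular, $\mathbb E\xi\ge\mathbb EV_1$.

**Part 1, attainment.** We construct $0=\xi_{K+1}\le\xi_K\le\dots\le\xi_1\le1$ such that

$$\mathbb E[\xi_k1\{Y>b\}\mid\mathcal F_k]=r_k(b).\tag{13}$$

Suppose $\xi_{k+1}$ has been constructed. Define

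$$g(b)=\mathbb E[(1-\xi_{k+1})1\{Y\le b\}\mid\mathcal F_k]=F_k(b)-\bar r_k(0)+\bar r_k(b),$$

and put $v=V_k-\bar r_k(0)\ge0$. We have $d_k(b)_+\le F_k(b)$ and $\bar r_k(b)\le1-F_k(b)$. Therefore $V_k\le1$ and $v\le g(1)$.

Let $b^*=\inf\{b\in[0,1]:g(b)\ge v\}$, with $g(0-)=0$. Choose an $\mathcal F_k$-measurable $\lambda\in[0,1]$ satisfying $g(b^*-)+\lambda\{g(b^*)-g(b^*-)\}=v$. Set

$$\xi_k=\xi_{k+1}+(1-\xi_{k+1})\big(1\{Y<b^*\}+\lambda1\{Y=b^*\}\big).$$

The conditional mass added on $\{Y\le b\}$ is $\min\{v,g(b)\}$. The left side of (13) is therefore

$$\bar r_k(b)+\{v-g(b)\}_+=\max\{\bar r_k(b),V_k-F_k(b)\},$$

which proves (13). It follows that

$$\mathbb E[\xi_k1\{Y\le b\}\mid\mathcal F_k]=V_k-r_k(b)=\min\{V_k-\bar r_k(b),F_k(b)\}\ge d_k(b).$$

Since $\xi_1\ge\xi_k$ for all $k$, the function $\xi_1$ is feasible. By (13), $\mathbb E\xi_1=\mathbb EV_1$.

**Part 2.** Let $p^*$ be the supremum over finite subsets. A feasible function is feasible for every subset of dates, so $p(c)\ge p^*$.

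For each finite $\mathcal A'\subset\mathcal A$, consider the functions that are feasible for $\mathcal A'$ and have mean at most $p^*$. This set is nonempty by part 1. It is convex, closed, and bounded in $L^2(Z)$, so it is weakly compact. Any finitely many of these sets intersect, because a finite union of finite sets of dates is finite. Hence all the sets have a common element, which is feasible for $\mathcal A$. Lemma 2 completes the proof.

**Part 3, upper bound.** In any compatible model, let $E_k$ be the event that $T(a_j)<Y+c$ for all $j\ge k$. For $b'\ge b$,

$$E_{k+1}\cap\{Y\ge b'\}\subset(E_k\cap\{Y\ge b\})\cup\{T(a_k)\ge b'+c\}.$$

Backward induction gives $P(E_k,Y\ge b\mid\mathcal F_k)\ge u_k(b)$. Thus $P(G\ge c)=1-P(E_1)\le1-\mathbb Eu_1(0)$.

**Part 3, attainment.** The function $u_k$ is nonnegative, nonincreasing, and left-continuous, and $0\le\bar u_k-u_k\le s_k$. For $b_1\le b'\le b_2$,

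$$\bar u_k(b')-s_k(b')\le\bar u_k(b_1)-s_k(b_2)\le\bar u_k(b_1)-\bar u_k(b_2)+u_k(b_2).$$

It follows that $\bar u_k-u_k$ is nonincreasing. The measure with tail $u_k$ therefore has a density in $[0,1]$ with respect to the measure with tail $\bar u_k$.

Now construct new events, starting with $E_{K+1}$ equal to the whole space. Obtain $E_k$ by retaining a patient in $E_{k+1}$ with probability equal to this density at $Y$. By induction, $P(E_k,Y\ge b\mid\mathcal F_k)=u_k(b)$.

Let $N_k=(Y+c)1_{E_{k+1}\setminus E_k}$. Because $\bar u_k-u_k\le s_k$, we have $P(N_k>t\mid\mathcal F_k)\le S_k(t)$ for all $t$. Lemma 1 gives $T(a_k)\ge N_k$ with the required conditional law. Hence $G\ge c$ outside $E_1$, and $P(E_1)=\mathbb Eu_1(0)$. ∎

## Proof of Theorem 2 and Corollary 1

Condition on $X$ and omit it from the notation. For $a<b$, Assumption 2 shows that $T(a)>b+c$ implies $Y>a$. Therefore

$$S(b+c\mid a)-S(b\mid\infty)\le P(a<Y\le b,\ G>c).\tag{14}$$

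Summing over disjoint windows gives $P(G>c)\ge w(c)$ when $\mathcal A$ is finite.

For the reverse inequality, list the dates as $a_1<\dots<a_K$. On $\{Y\le a_k\}$ we have $d_k\le0$, so $V_k$, $\bar r_k$, and $r_k$ vanish there by backward induction. On $\{Y>a_k\}$ they are nonrandom. Write $\tilde V_k$, $\tilde r_k$, and $\tilde d_k$ for the expectations of $V_k$, $r_k$, and $(d_k)_+$. Then

$$\tilde d_k(b)=1\{b>a_k\}\{S(b+c\mid a_k)-S(b\mid\infty)\}_+.$$

Multiplying (2) by $P(Y>a_k)$ and iterating its last line gives

$$\tilde V_k=\sup_b\{\tilde d_k(b)+\tilde r_{k+1}(b)\},\qquad \tilde r_{k+1}(b)=0\vee\max_{j>k}\{\tilde V_j-P(a_j<Y\le b)\}.$$

Let $w_k$ be (4) restricted to the dates $a_k,\dots,a_K$. Suppose $\tilde V_j\le w_j$ for all $j>k$. Clearly $\tilde d_k(b)\le w_k$. Fix $j>k$.

- If $b\le a_j$, placing the window $(a_k,b]$ before the later windows shows that $\tilde d_k(b)+\tilde V_j\le w_k$. The window is omitted if $\tilde d_k(b)=0$.
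- If $b>a_j$, then
$$S(b+c\mid a_k)-S(b\mid\infty)-P(a_j<Y\le b)\le S(a_j+c\mid a_k)-S(a_j\mid\infty).$$
So $\tilde d_k(b)-P(a_j<Y\le b)\le\tilde d_k(a_j)$, and the first case applies.

Hence $\tilde V_k\le w_k$. Theorem 1 now proves (4) for finite $\mathcal A$.

For $\mathcal A=[0,1)$, right-continuity lets us move each $a_j$ in (4) slightly to the right, to a rational date. Thus $w(c\mid x)$ is the increasing limit of its values over finite sets exhausting the rational dates. Monotone convergence and part 2 of Theorem 1 complete the proof. ∎

**Corollary 1.** Under (5), differentiating $S(b\mid s)$ in $s$ gives, for $a<b<1$,

$$S(b\mid a)-S(b\mid\infty)=\int_a^b\{h_0(s)-h_1(s)\}\,S(s\mid\infty)\,e^{-\int_s^bh_1}\,ds.\tag{15}$$

Insert this in (14) with $c=0$, and shrink rational intervals to a Lebesgue point $t$. We obtain $P(G>0\mid Y=t)\,h_0(t)\ge h_0(t)-h_1(t)$, which is (6).

A window ending at 1 contributes zero to (4). So (15) also gives

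$$w(0)\le\int_0^1\{h_0(s)-h_1(s)\}_+\,S(s\mid\infty)\,ds.$$

This integral is the expectation of the right side of (6) over $\{Y<1\}$. A model attaining $p(0)$ must therefore have equality in (6). ∎

## Proof of Theorem 3

**Part 1.** By Assumption 2 and $Y>0$, the event $T((t-c)_+)>t$ implies $Y>t-c$ and $M>t$. Integrating over $t$ gives

$$\Gamma(c)\le\mathbb E\min(Y+c,M)-\mathbb EY=\mathbb E\min(G,c).$$

**Part 2.** For $t\ge a+\ell$, Assumptions 2 and 4 give

$$\{T(a)>t\}=\{Y>a,\ T(0)>t\}.\tag{16}$$

This proves the first claim. If $c\ge\ell$, it also gives $\{T((t-c)_+)>t\}=\{Y>t-c,\ T(0)>t\}$ for $t>c$. The same equality is trivial for $t\le c$. Hence

$$\Gamma(c)=\mathbb E\min\{Y+c,T(0)\}-\mathbb EY=\mathbb E\min(D,c).$$

Taking the right derivative gives (8).

**Part 3.** Under Assumption 4 with $\ell=0$, (16) shows that the right side of (9) equals $P\{Y>a,\,(X,T(0))\in\mathcal B\}$. The left side is the same expression with $a'$ in place of $a$. So (9) is necessary.

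Conversely, assume (9). Let $g_a(x,t)$ be the density of the law of $(X,T(a))$, restricted to $t>a$, with respect to the law of $(X,T(0))$. It exists by (9). Put $g_a=0$ for $a\ge1$. Then $g_0=1$, $g_a=0$ on $\{t\le a\}$, and $g_{a'}\le g_a$ almost surely for $a<a'$. Moreover,

$$\mathbb E[g_a(X,T(0))\mid X]=P(T(a)>a\mid X)=P(Y>a\mid X).$$

The right side is right-continuous in $a$. Taking right limits along rational dates therefore gives a version of $g_a$ that is a survival function in $a$.

Build a new model by drawing $(X,T(0))$ from its given law, and then drawing $Y$ with $P(Y>a\mid X,T(0))=g_a(X,T(0))$. The pair $(X,Y)$ has the correct law, and $Y\le T(0)$. Set $T(a)=T(0)$ if $Y>a$, and $T(a)=Y$ otherwise.

The definition of $g_a$ makes this model compatible. It satisfies Assumption 4 with $\ell=0$ and has $G=D$. Part 2 then gives equality in part 1. ∎

## Proof of Theorem 4

### Upper bound

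We have $\sum_j|f_j|\le1$. Hence $\sum_j|\hat\mu_j|\le1$ and $\sum_j|\hat m_j|\le1$. Since $\int_0^U\hat\kappa/\hat H=1/\hat H(U)-1$, we get $\sum_j|f_j^*|\le2/\epsilon$ and $\sum_j|\phi_j|\le3/\epsilon^2$. By the Cauchy–Schwarz inequality,

$$\sum_j\mathbb E|\hat\gamma_j-\mathbb E\phi_j|\le\Big(\frac Jn\sum_j\mathbb E\phi_j^2\Big)^{1/2}\le\frac3{\epsilon^2}\sqrt{\frac Jn}.\tag{17}$$

For the bias, condition on $(A,X)$ with $A<1$, and put $\eta=H/\hat H$. Then $\eta(0)=1$ and $\eta'=\eta(\hat\kappa-\kappa)$. The term of $f_j^*$ containing $\Delta f_j$ has mean $\int f_j\eta\,dQ$. The other terms together have mean $-\int_0^1\eta'(s)\hat m_j(s)Q(T>s)\,ds$. Therefore

$$e_j:=\mathbb E[f_j^*\mid A,X]-\int f_j\,dQ=\int_0^1\eta'(s)\int_{t>s}\{f_j(A,t)-\hat m_j(s)\}\,Q(dt)\,ds.$$

The inner integral vanishes with $\hat Q$ in place of $Q$. It follows that

$$\sum_j|e_j|\le\frac2\epsilon\,|Q-\hat Q|_1\int_0^1|\kappa-\hat\kappa|\,ds.$$

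By (10),

$$\mathbb E\phi_j-\gamma_j=\mathbb E\int\Big[\Big(\frac\pi{\hat\pi}-1\Big)\int f_j\,d(Q-\hat Q)+\frac\pi{\hat\pi}\,e_j\Big]d\nu.$$

Summing absolute values and applying Cauchy–Schwarz gives

$$\sum_j|\mathbb E\phi_j-\gamma_j|\le2\epsilon^{-3}\alpha\rho.\tag{18}$$

By Theorem 3, $\gamma_j/\delta$ is the average of $\Psi$ over bin $j$. As $\Psi$ is nonincreasing with values in $[0,1]$, replacing it by its bin averages costs at most $\delta$ in $L^1$. Clipping and sorting cannot increase the $L^1$ distance to a nonincreasing function with values in $[0,1]$ (Chernozhukov, Fernández-Val, and Galichon 2009). The risk is thus at most $\delta$ plus the bounds (17) and (18). This proves (11).

### Lower bound

Let $X$ be uniform on $(0,1)$, with no censoring. Given $X$, a patient is equally likely to be of either of two types:

- For the first type, $Y=T(0)$ is uniform on $(0,1)$.
- For the second, $Y$ is uniform on $(0,1/2)$ and $T(0)=Y+R$, where $R\in[0,1/2]$ is independent of $Y$ given $X$.

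Set $T(a)=T(0)$ if $Y>a$, and $T(a)=Y$ otherwise. Assumptions 2 and 4 hold. For every $a$, including $\infty$, the conditional density of $T(a)$ on $(0,1)$ is

$$\tfrac12+1\{t\le a\wedge\tfrac12\}+P(t-\tfrac12<R<t-a\mid X).\tag{19}$$

Take $\hat\pi=1/4$ and $\hat\kappa=0$, and let $\hat Q$ be given by (19) with $R$ uniform on $(0,1/2)$.

**The term $n^{-1/3}$.** We use Assouad's method. Let $\pi=\hat\pi$ and $k=\lceil2n^{1/3}\rceil$. For $\sigma\in\{0,1\}^k$, let $R$ be independent of $X$ and uniform on the points $(j-1+\sigma_j/2)/(2k)$, $j=1,\dots,k$.

If two distribution functions for $R$ differ by a function $e$, the densities (19) differ almost everywhere by at most $|e(t-a)|+|e(t-1/2)|$. Comparison with the uniform law gives $|Q-\hat Q|_1\le1/k$. The outcome error is therefore at most $\sqrt2/k\le\rho$.

Flipping $\sigma_j$ gives $|e|=1/k$ on an interval of length $1/(4k)$, and $e=0$ elsewhere. Since (19) is at least $1/2$, the chi-squared divergence for one observation is at most $8\int e^2=2/k^3$. The Kullback–Leibler divergence for the sample is at most $2n/k^3\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$.

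On the $j$th interval of length $1/(2k)$, $\Psi$ depends only on $\sigma_j$, and its two versions are $1/(8k^2)$ apart in $L^1$. Averaged over $\sigma$, any estimator therefore has risk at least $1/(32k^2)$ on that interval. Summing over $j$ gives risk at least $1/(32k)\ge n^{-1/3}/96$.

**The term $\alpha\rho$.** We use a random-sign mixture in the style of Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2025). For $|z|\le1$, give $R$ the density $2\{1+z\operatorname{sign}(r-1/4)\}$ on $(0,1/2)$, and call the resulting outcome law $Q^z$. This law is affine in $z$, with $Q^0=\hat Q$ and $|Q^z-\hat Q|_1\le|z|/2$. The law of $Y$ does not depend on $z$, and the mean gain is $1/8+z/16$.

Divide $(0,1)$ into $L$ equal cells. In each cell, let $\sigma(x)$ be $+1$ on one half and $-1$ on the other, choosing the orientations independently and uniformly. Set

$$\pi(a\mid x)=\frac{1+\alpha\sigma(x)/2}4,\qquad z(x)=\frac{\rho\sigma(x)/2}{1+\alpha\sigma(x)/2}.$$

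Both conditions of the theorem hold for every choice of orientations.

For $a<1$, the product $\pi Q^{z}$ is affine in $\sigma(x)$ and averages to $\hat\pi\hat Q$. The probability of $A=\infty$ is also affine in $\sigma(x)$, and the outcome law there is fixed. So, given covariates lying in distinct cells, the mixture gives the sample the same law as $(\hat\pi,\hat Q)$. The total variation distance between the two sample laws is at most $n^2/L$.

For every choice of orientations,

$$\mathbb Ez(X)=-\frac{\alpha\rho/4}{1-\alpha^2/4}.$$

Since $\int_0^1\Psi=\mathbb ED$ in these models, each alternative $\Psi$ is at least $\alpha\rho/64$ from the reference $\Psi$ in $L^1$. By the triangle inequality, the risk at the reference law and the average risk under the mixture sum to at least $(\alpha\rho/64)(1-n^2/L)$. Letting $L\to\infty$ shows that the worst-case risk is at least $\alpha\rho/128$.

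The larger of $n^{-1/3}/96$ and $\alpha\rho/128$ exceeds $(n^{-1/3}+\alpha\rho)/300$. ∎
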